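\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fL}{\mathcal{L}}
\newcommand{\fS}{\mathcal{S}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\csch}{csch}
\DeclareMathOperator{\sech}{sech}

\title{A Short Proof of the Frequency Dynamics under Model Loss\\ in Solving PDEs with Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural network solvers for partial differential equations (PDEs) are usually trained with a model loss, which penalizes the residual of the equation. Such a loss does not favor the same frequencies as a data loss. Wang, Zhang, Zhang and Xu described the difference by two frequency-domain equations for an infinitely wide two-layer network trained on the Poisson problem. Their derivation transforms four kernels in both variables and evaluates thirteen terms by a method imported from earlier work. We give a short, self-contained proof. One substitution splits the average over the bias into a convolution kernel, a polynomial and a small remainder. One Fourier transform is then computed, and all thirteen terms follow from the product rule. The proof covers every dimension, every Schwartz test function, and a class of activations that contains $\tanh$ and $\mathrm{ReLU}^3$. The printed equations need corrections to their coefficients, a remainder, and a term at zero frequency. We prove the corrected equations and show that the corrections cannot be avoided.
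\end{abstract}

\section{Introduction}

A neural network can be fitted to the solution of a PDE through observed values of the solution, or through the equation itself. The first choice gives a data loss and the second a model loss. Under a data loss, low frequencies tend to be learned first \cite{xu,rahaman}. Wang, Zhang, Zhang and Xu \cite{wang} found that the error jumps when training passes from a data loss to a model loss, and they attributed the jump to a change of frequency preference. Their main result, Theorem~1 of \cite{wang}, expresses the training dynamics under the model loss in the frequency domain.

The only proof of this theorem known to us is the original one. It introduces four kernels, transforms each in both variables, and divides them into eight pieces. The pieces are evaluated by appeal to the method of Luo, Ma, Xu and Zhang \cite{luo}, who derived the linear frequency principle for the data loss (see also \cite{zhang}). That method uses distributions carried by lines, their gradients and tensor products, Laplace's method, and a change of variables in dimension $d+1$.

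Several studies suggest that less should be needed. The neural tangent kernel \cite{jacot} of a differential loss is obtained by differentiating the ordinary one \cite{wyp,gan}. Molina et al.\ \cite{molina} move the differential operator onto the residual. They treat networks without biases, and for Fourier features they obtain a reaction--diffusion equation of the same shape as \eqref{eq:compact} below. It is also known that widely spread biases give nearly stationary kernels, whose spectral density is the squared modulus of the Fourier transform of the activation \cite{williams,meronen}. For powers of ReLU with uniform biases, Bach \cite{bach} writes the kernel as a stationary kernel plus a polynomial. We use these ideas, together with two classical tools: subtracting a Taylor polynomial from a divergent integral, and the Fourier slice identity.

In this work, we average over the bias \emph{before} taking any Fourier transform. An exact three-term splitting then replaces Laplace's method, and the theorem reduces to one lemma about one scalar function. No kernel is transformed in two variables, no distribution carried by a line appears, and no result of \cite{wang} or \cite{luo} is used. The proof also controls the remainder and the singularity at zero frequency, which the original argument does not treat.

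The equations printed in \cite{wang} are not literally true. Theorem~\ref{thm:main} has the same thirteen terms with the necessary corrections, and Section~\ref{sec:compare} lists the differences. The proof is in Appendix~\ref{app:proof}.

\section{Training a Wide Network with Model Loss}

\subsection{Model loss}

Let $u_0$ solve $\Delta u_0=f$ on a domain in $\R^d$. We approximate it by the network
\[
u(x,\theta)=m^{-1/2}\sum_{l=1}^m a_l\,\sigma(w_l\cdot x+b_l)
\]
and write $v=u-u_0$. Given a finite set $S_1$ of collocation points, a finite set $S_2$ of supervised points and a weight $\gamma\ge0$, the loss is
\[
R_S(\theta)=\frac12\sum_{i\in S_1}(\Delta v(x_i))^2+\frac\gamma2\sum_{i\in S_2}v(x_i)^2 .
\]
Following \cite{wang}, we record the sampled residuals as the pair $v_\rho=(v''_{\rho_1},v_{\rho_2})$, where
\[
v''_{\rho_1}=\sum_{i\in S_1}\Delta v(x_i)\,\delta_{x_i},\qquad
v_{\rho_2}=\sum_{i\in S_2}v(x_i)\,\delta_{x_i}.
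\]

\subsection{Kernel dynamics}

Along the gradient flow $\dot\theta=-\nabla_\theta R_S$, the chain rule gives
\begin{equation}\label{eq:flow}
\partial_t v(x)=-\sum_{i\in S_1}\Delta_yK(x,x_i)\,\Delta v(x_i)-\gamma\sum_{i\in S_2}K(x,x_i)\,v(x_i),
\end{equation}
with $K(x,y)=\nabla_\theta u(x)\cdot\nabla_\theta u(y)$. The infinite-width hypothesis of \cite{wang} replaces this kernel by its mean at initialization,
\begin{equation}\label{eq:kernel}
K(x,y)=\E\Big[\nabla_{a,w,b}\big(a\sigma(w\cdot x+b)\big)\cdot\nabla_{a,w,b}\big(a\sigma(w\cdot y+b)\big)\Big].
\end{equation}
There as here, the theorem is a statement about \eqref{eq:flow} with the kernel \eqref{eq:kernel}. The conditions on the initialization and the activation are left implicit in \cite{wang}. We use the following.

\begin{itemize}
\item[(A1)] The variables $a,w,b$ are independent, $\E a^2<\infty$, and $b\sim\mathcal N(0,\sigma_b^2)$ with $\sigma_b\ge1$. The law of $w$ is radially symmetric, and $r=\norm{w}$ is almost surely positive and has finite moments of all orders.
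\item[(A2)] The activation $\sigma$ is $C^2$ and piecewise $C^3$. For some $z_0\ge1$ and some integer $n\ge0$, it is smooth on $|z|\ge z_0$ and satisfies $|\sigma^{(j)}(z)|\le C_j|z|^{n-j}$ there for all $j\ge0$.
\end{itemize}

Independence, radial symmetry and a Gaussian bias are the setting of the computation in \cite{luo} on which \cite{wang} relies. Condition (A2) holds for both activations used in \cite{wang}, namely $\tanh$ and $\frac16\mathrm{ReLU}^3$. It also holds for the sigmoid, $\arctan$, softplus and GELU.

\section{Frequency Dynamics for NN with Model Loss}

We write $\fF[g](\xi)=\hat g(\xi)=\int g(x)e^{-2\pi\I\xi\cdot x}\diff x$, and $\langle\hat g,\phi\rangle=\langle g,\hat\phi\rangle$ for tempered distributions. The right side of \eqref{eq:flow} is defined on all of $\R^d$, and $\partial_t\fF[v]$ denotes its transform.

Under (A2), $\hat\sigma$ is a smooth function away from the origin. Indeed, if $l\le j$ and $N\ge n+j+2$, then $z^l\sigma^{(N)}$ is a compactly supported distribution plus an integrable function, so $\eta^N\hat\sigma(\eta)$ is $C^j$.

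We keep the notation of \cite{wang}:
\[
g_1=\begin{pmatrix}\sigma\\ a\sigma'\end{pmatrix},\quad g_2=a\sigma',\quad
g_3=\begin{pmatrix}\sigma''\\ a\sigma'''\end{pmatrix},\quad g_4=2a\sigma'',\quad g_5=a\sigma''',
\]
\[
\kappa=\frac{\Gamma(d/2)}{2\sqrt2\,\pi^{(d+1)/2}\sigma_b},\qquad
h(r^\alpha,g_i,g_j)=\E_{a,r}\Big[r^\alpha\,\hat g_i\Big(\frac{\norm\xi}{r}\Big)\cdot\hat g_j\Big(-\frac{\norm\xi}{r}\Big)\Big].
\]
Let $(e_1,\dots,e_5)=(0,0,2,1,2)$. For $\xi\neq0$, and for $i,j$ both in $\{1,3\}$ or both in $\{2,4,5\}$, put
\begin{equation}\label{eq:H}
H_{ij}(\xi)=\frac{2\kappa}{\norm\xi^{d-1}}\,h(r^{e_i+e_j-1},g_i,g_j),
\end{equation}
multiplied by the unit vector $\xi/\norm\xi$ when exactly one of $i,j$ equals $4$.

All these coefficients are polynomial multiples of $A=H_{11}$ or $B=H_{22}$. To see this, set
\[
\lambda=-4\pi^2\norm\xi^2,\qquad \beta=4\pi\I\,\xi,\qquad (m_1,\dots,m_5)=(1,1,\lambda,\beta,\lambda).
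\]
We have $g_3=g_1''$, $g_4=2g_2'$ and $g_5=g_2''$, and each derivative multiplies the transform at $\pm\norm\xi/r$ by $\pm2\pi\I\norm\xi/r$. Therefore
\begin{equation}\label{eq:factor}
H_{ij}=\big(m_i(\xi)\cdot m_j(-\xi)\big)\times
\begin{cases}A,& i,j\in\{1,3\},\\ B,& i,j\in\{2,4,5\}.\end{cases}
\end{equation}
The functions $A$ and $B$ need not be integrable at the origin. To pair them with every test function, one must extend them across it as distributions. Formula \eqref{eq:factor} then extends every $H_{ij}$.

\begin{theorem}[Frequency dynamics under model loss]\label{thm:main}
Assume (A1) and (A2). The functions $\sigma_bA$ and $\sigma_bB$ extend to tempered distributions on $\R^d$, depending only on $\sigma$ and the laws of $a$ and $w$, such that every solution of \eqref{eq:flow}--\eqref{eq:kernel} satisfies, for all $\phi\in\fS(\R^d)$,
\begin{align}
\langle\partial_t\fF[\Delta v],\phi\rangle&=-\langle\fL_\Delta[\fF[v_\rho]]+\lambda Z,\phi\rangle+O(\sigma_b^{-3}),\label{eq:dyn1}\\
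\langle\partial_t\fF[v],\phi\rangle&=-\langle\fL[\fF[v_\rho]]+Z,\phi\rangle+O(\sigma_b^{-3}).\label{eq:dyn2}
\end{align}
Here $Z$ is a distribution supported at $\xi=0$. With $U=\fF[v''_{\rho_1}]$, $V=\fF[v_{\rho_2}]$ and $D=\frac{\I}{2\pi}\nabla_\xi$, the operators are
\begin{align}
\fL_\Delta[\fF[v_\rho]]&=H_{33}U+H_{44}U+D\cdot(H_{54}U)+H_{45}\cdot DU+D\cdot(H_{55}DU)\nonumber\\
&\quad+\gamma H_{31}V+\gamma H_{42}\cdot DV+\gamma D\cdot(H_{52}DV),\label{eq:LD}\\
\fL[\fF[v_\rho]]&=H_{13}U+D\cdot(H_{24}U)+D\cdot(H_{25}DU)+\gamma H_{11}V+\gamma D\cdot(H_{22}DV).\label{eq:L}
\end{align}
Each remainder is at most $C\sigma_b^{-3}\big(\sum_{S_1}|\Delta v(x_i)|+\gamma\sum_{S_2}|v(x_i)|\big)$, with $C$ independent of $t$, $v$ and $\sigma_b$.

For $\sigma=\tanh$ one can take $Z=\gamma\sum_{S_2}v(x_i)\,\delta_0$, so that $\lambda Z=0$, with every coefficient other than $H_{11}$ a locally integrable function on $\R^d$.
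\end{theorem}

The proof produces the operators in the shorter form
\begin{equation}\label{eq:compact}
\fL=A\hat\mu+D\cdot(BD\hat\mu),\qquad \fL_\Delta=\lambda\fL,\qquad\text{where }\hat\mu=\lambda U+\gamma V .
\end{equation}
For $\tanh$ we have $\hat\sigma(\eta)=-\I\pi\csch(\pi^2\eta)$ away from the origin, so
\begin{equation}\label{eq:tanh}
H_{11}=\frac{2\kappa}{\norm\xi^{d-1}}\E_{a,r}\Big[\Big(\frac{\pi^2}{r}+\frac{4\pi^4a^2\norm\xi^2}{r^3}\Big)\csch^2\Big(\frac{\pi^2\norm\xi}{r}\Big)\Big],\qquad
H_{33}=16\pi^4\norm\xi^4H_{11}.
\end{equation}
Thus the corrections preserve the profiles, a power of $\xi$ times $\csch^2\xi$, from which \cite{wang} reads off the frequency bias.

\section{Comparison with the Printed Statement}\label{sec:compare}

The terms of \eqref{eq:LD} and \eqref{eq:L} correspond, in order, to those in Theorem~1 of \cite{wang}. Here we refer to the arXiv versions of \cite{wang} and \cite{luo}. There are four differences.

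\begin{enumerate}
\item The constant is $2\kappa$ in place of $\kappa$, because the weights $w$ and $-w$ contribute to the same frequency.
\item Each $\nabla$ carries the factor $\I/2\pi$, so the second-order terms gain a factor $1/4\pi^2$. The first-order terms have the signs shown above and contain $\xi/\norm\xi$. In the terms with $H_{54}$ and $H_{24}$, the derivative acts on the whole product.
\item The weight in $H_{52}$ and $H_{25}$ is $r$ in place of $r^2$.
\item The remainder and the term $Z$ are absent from \cite{wang}. A remainder of the same order is present in \cite{luo}.
\end{enumerate}

The following example shows that the remainder cannot be dropped. Take $d=1$, $\sigma=\tanh$, $1\le r\le2$ and $\gamma=1$, with no collocation points and one supervised point at $0$, where $v(0)=1$. Then
\[
-\partial_tv(x)=K(x,0)=\E[\tanh(wx+b)\tanh b]+\E[a^2\sech^2(wx+b)\sech^2b].
\]
Since $\E\tanh b=0$, we may replace $\tanh(wx+b)$ by $\tanh(wx+b)-\tanh(wx)$, whose $L^1$ norm in $x$ is $2|b|/r$. Hence $K(\cdot,0)$ is integrable and $\partial_t\fF[v]$ is bounded. The printed formula instead gives $-\kappa h(1/r,g_1,g_1)$, which by \eqref{eq:tanh} grows like $\xi^{-2}$ as $\xi\to0$. It therefore fails for every $\sigma_b$, even on test functions supported away from the origin. The term $Z$ is also needed here, because $K(x,0)\to1$ as $\sigma_b\to\infty$, while $\fL$ is of order $\sigma_b^{-1}$.

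The first three changes are forced as well. Fix the sampled residuals, multiply \eqref{eq:dyn1} and \eqref{eq:dyn2} by $\sigma_b$, and let $\sigma_b\to\infty$. This is the regime of the linear frequency principle. On $\xi\ne0$ the extra terms disappear, and we obtain exact identities of the printed form with the operators $\sigma_b\fL_\Delta$ and $\sigma_b\fL$. Since limits are unique, no other operators can take their place.

\section{Discussion}

The model loss requires no Fourier computation beyond the one needed for the data loss. Both losses drive the same operator, and they differ only in the source $\hat\mu$ in \eqref{eq:compact}. The argument uses only that $\mu$ is a finite combination of point masses and their derivatives of order at most two. The formula $\fL=A\hat\mu+D\cdot(BD\hat\mu)$ therefore also holds, with the corresponding $\mu$, for the heat, diffusion and wave equations tested in \cite{wang}.

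Like the original theorem, the result concerns the kernel dynamics. It does not estimate the effect of finite width, and it does not by itself prove that the loss jumps.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

Let $\mu=\Delta(v''_{\rho_1})+\gamma v_{\rho_2}$, so that $\hat\mu=\lambda U+\gamma V$. Write $G_g(x,y)=\E[g(w\cdot x+b)\,g(w\cdot y+b)]$. Then \eqref{eq:flow} and \eqref{eq:kernel} read
\begin{equation}\label{eq:one}
\partial_tv(x)=-\langle\mu,K(x,\cdot)\rangle,\qquad K=G_\sigma+\E[a^2]\,(1+x\cdot y)\,G_{\sigma'} .
\end{equation}
It is therefore enough to understand $G_g$. Below, $C$ denotes constants independent of $\sigma_b$.

\begin{lemma}[Average over the bias]\label{lem:bias}
For $g\in\{\sigma,\sigma'\}$ we have
\[
G_g(x,y)=k_g(x-y)+Q_g(x,y)+\varepsilon_g(x,y),
\]
where
\begin{enumerate}
\item[(i)] $k_g$ is $C^2$, it and its derivatives up to order two grow at most polynomially, and $\sigma_bk_g$ does not depend on $\sigma_b$;
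\item[(ii)] $Q_g$ is a polynomial in $x$ whose coefficients are smooth in $y$;
\item[(iii)] $|\partial_y^\alpha\varepsilon_g(x,y)|\le C\sigma_b^{-3}(1+\norm x+\norm y)^C$ for $|\alpha|\le2$;
\item[(iv)] $\hat k_g=2\kappa\norm\xi^{1-d}\,h(1/r,g,g)$ on $\R^d\setminus\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The splitting.} Let $M=2n+4$. For $|z|\ge2z_0$, let $P(s,z)$ be the Taylor polynomial of degree $M-1$ of $s\mapsto g(z+s)g(z)$ at $s=0$. For other $z$, let $P=0$. The difference $F(s,z)=g(z+s)g(z)-P(s,z)$ satisfies
\begin{equation}\label{eq:F}
|\partial_s^jF(s,z)|\le C(1+|s|)^C(1+|z|)^{-4},\qquad j=0,1,2,
\end{equation}
apart from finitely many values of $z+s$ when $j=2$. Indeed, if $|z|\ge2\max(z_0,|s|)$, then Taylor's theorem and (A2) give the bound $C|s|^{M-j}|z|^{2n-M}$. Otherwise $1+|z|\le C(1+|s|)$, and polynomial growth suffices.

Let $p$ be the density of $b$. Substitute $z=w\cdot y+b$ and put $s=w\cdot(x-y)$. Then
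\[
G_g(x,y)=\underbrace{p(0)\,\E_w\!\int F(s,z)\diff z}_{k_g(x-y)}
+\underbrace{\E_w\!\int P(s,z)\,p(z-w\cdot y)\diff z}_{Q_g(x,y)}
+\underbrace{\E_w\!\int F(s,z)\big[p(z-w\cdot y)-p(0)\big]\diff z}_{\varepsilon_g(x,y)} .
\]
The Gaussian density satisfies
\[
|p(z)-p(0)|+|p'(z)|+|p''(z)|\le C\sigma_b^{-3}(1+z^2).
\]
By \eqref{eq:F}, the last integrand and its $y$-derivatives up to order two are thus bounded by
\[
C\sigma_b^{-3}(1+r)^C(1+\norm x+\norm y)^C(1+|z|)^{-2}.
\]
Since $r$ has all moments, differentiation under the integral gives (iii). In the same way \eqref{eq:F} gives (i). Part (ii) holds because $P$ is a polynomial in $s$ whose coefficients grow at most polynomially in $z$.

\emph{The transform.} Let $\phi\in C_c^\infty(\R^d\setminus\{0\})$. For fixed $w\neq0$, put $\psi(\eta)=\phi(\eta w)$, so that $\psi\in C_c^\infty(\R\setminus\{0\})$. The map $x\mapsto w\cdot x$ sends the measure $\hat\phi(x)\diff x$ to $\hat\psi(s)\diff s$, since by Fourier inversion both measures on the line integrate $e^{2\pi\I\eta s}$ to $\phi(\eta w)$. All moments of $\hat\psi$ vanish, so $P$ drops out:
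\[
\int F(w\cdot x,z)\,\hat\phi(x)\diff x=g(z)\int g(z+s)\,\hat\psi(s)\diff s=g(z)\,\fF^{-1}[\hat g\psi](z).
\]
Now integrate in $z$ and average over $w$, as \eqref{eq:F} permits. Since $\hat g\psi\in C_c^\infty(\R\setminus\{0\})$, the definition of $\hat g$ gives
\[
\langle\hat k_g,\phi\rangle=p(0)\,\E_w\int_\R\hat g(-\eta)\,\hat g(\eta)\,\phi(\eta w)\diff\eta .
\]
Here $\hat g(-\eta)\hat g(\eta)=|\hat g(\eta)|^2$, and the two half-lines contribute equally because $w$ is symmetric. Write $w=r\omega$, with $\omega$ uniform on the sphere and independent of $r$, and put $\tau=r\eta$. Polar coordinates $\xi=\tau\omega$ give
\[
\langle\hat k_g,\phi\rangle=2p(0)\,\E_{r,\omega}\int_0^\infty\frac1r\Big|\hat g\Big(\frac\tau r\Big)\Big|^2\phi(\tau\omega)\diff\tau
=\frac{2p(0)}{|\mathbb S^{d-1}|}\int_{\R^d}\frac{h(1/r,g,g)}{\norm\xi^{d-1}}\,\phi(\xi)\diff\xi .
\]
For $\phi\ge0$ this step is Tonelli's theorem. That case shows that $h(1/r,g,g)$ is locally integrable away from $0$, so Fubini's theorem applies to general $\phi$. Finally, $p(0)=1/(\sqrt{2\pi}\sigma_b)$ and $|\mathbb S^{d-1}|=2\pi^{d/2}/\Gamma(d/2)$, whose ratio is $\kappa$. This proves (iv).
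\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $k_2=\E[a^2]k_{\sigma'}$ and $k_1=k_\sigma+k_2$. By (iv), $\hat k_1$ and $\hat k_2$ extend $A$ and $B$, and we take these as the extensions. By \eqref{eq:one} and Lemma~\ref{lem:bias},
\[
K(x,y)=k_1(x-y)+(x\cdot y)\,k_2(x-y)+Q(x,y)+\varepsilon(x,y),
\]
with $Q$ as in (ii) and $\varepsilon$ as in (iii). Apply $\mu$ in the variable $y$:
\[
-\partial_tv=k_1*\mu+\sum_{l=1}^d x_l\,\big(k_2*(y_l\mu)\big)+\langle\mu,Q(x,\cdot)\rangle+\langle\mu,\varepsilon(x,\cdot)\rangle ,
\]
where $x_l$ and $y_l$ denote coordinates. The Fourier transform turns multiplication by $x$ into $D$, so the first two terms become $\fL=A\hat\mu+D\cdot(BD\hat\mu)$. The third term is a polynomial, so its transform $Z$ is supported at the origin. By (iii), the fourth term paired with $\hat\phi$ obeys the stated remainder bound. This proves \eqref{eq:dyn2}. Replacing $\phi$ by $\lambda\phi$ proves \eqref{eq:dyn1} with $\fL_\Delta=\lambda\fL$.

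It remains to expand \eqref{eq:compact}. Let $X=BD\hat\mu$. Since $D\lambda=-\beta$, the product rule and \eqref{eq:factor} give
\[
A\hat\mu=H_{13}U+\gamma H_{11}V,\qquad X=H_{24}U+H_{25}DU+\gamma H_{22}DV .
\]
Hence $\fL=A\hat\mu+D\cdot X$ is \eqref{eq:L}. The product rule also gives
\[
\lambda\fL=\lambda A\hat\mu+D\cdot(\lambda X)+\beta\cdot X .
\]
By \eqref{eq:factor}, multiplication by $\lambda$ changes a first index $1$ to $3$ and a first index $2$ to $5$, while multiplication by $\beta$ changes a first index $2$ to $4$. The eight resulting terms are those of \eqref{eq:LD}.

Finally, let $\sigma=\tanh$. The lemma works with any polynomial $P(\cdot,z)$ of bounded degree that has polynomially bounded coefficients and satisfies \eqref{eq:F}. We may take $P=1$ for $g=\sigma$ and $P=0$ for $g=\sigma'$, since then $\partial_s^jF$ is bounded, and is $O(e^{-|z|})$ for $|z|\ge2|s|$. This gives $Q=1$ and
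\[
Z=\langle\mu,1\rangle\,\delta_0=\gamma\sum_{i\in S_2}v(x_i)\,\delta_0 .
\]
For $g=\sigma'$ there is no polynomial to remove and $\hat g$ is smooth on $\R$. The proof of (iv) then applies to all $\phi\in C_c^\infty(\R^d)$, so $B$ is a locally integrable function. Integration by parts in $z$ shows that $\Delta k_\sigma$ is $-k_{\sigma'}$ with an extra factor $r^2$ under the expectation, so the same holds for $\lambda A$. By \eqref{eq:factor}, every coefficient other than $H_{11}$ is a polynomial multiple of $B$ or $\lambda A$.
\end{proof}

\end{document}
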